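# When recurrent connectivity can hide its computations: a sharp threshold for spectral and low-degree tests

Claude

*Autonomous unpublished manuscript*

## Summary

Low-rank network models explain how connectivity produces computation, and they suggest that the computation can in turn be recovered from the connectivity matrix. Here we determine when this reverse step can fail, in large networks of $N$ tanh units with random connectivity of strength $g$. For every $g>1/\sqrt2$, we prove that any finite-dimensional dynamical system can be run, on a bounded domain, at reduced speed and to any fixed accuracy, by a network that has exactly the eigenvalues and singular values of a Gaussian matrix. No polynomial of degree up to $N^{1/4}$ in the weights distinguishes this network from a Gaussian one. Assuming that a planted-vector problem is hard, no polynomial-time algorithm does. The observer sees every weight, but not the input patterns, readouts or initial state. The computation is carried by low-rank structure correlated with the random part, and it tolerates small persistent perturbations indefinitely. For $g<1/\sqrt2$, a single eigenvalue exposes every network that sustains activity without input. More generally, an explicit matrix norm gives the exact random strength needed to hide any given circuit of populations.

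## Introduction

A main reason to measure the connectivity of a neural circuit is to learn what the circuit does. In practice, weights are noisy and the properties of single neurons are uncertain, which already limits what can be predicted (Beiran and Litwin-Kumar, 2025). A more basic question remains when these obstacles are removed. If every weight and every transfer function is known, and the network performs a simple and robust computation, must that computation leave a trace that can be found in the weights?

Low-rank recurrent networks are the natural setting for this question. Mastrogiuseppe and Ostojic (2018) added a low-rank term to an independent random matrix, and showed that a few connectivity vectors determine the dynamics and suffice for a range of cognitive tasks. In their theory, persistent structured activity comes with an eigenvalue outside the random bulk. The link between fixed points and outliers extends to Gaussian structure that is correlated with the random part (Schuessler et al., 2020). With enough populations, low-rank networks approximate any low-dimensional dynamical system (Beiran et al., 2021).

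Mastrogiuseppe and Ostojic closed with a conjecture about general networks. They proposed that computations are determined by the low-dimensional part of the connectivity, obtained for instance from its dominant singular vectors, and that this could guide reverse engineering. They asked for the conditions under which this holds. Simulations have since shown that components beyond the dominant ones can matter (Valente et al., 2022; Hawes and Nolan, 2026). Such observations leave open whether a better analysis of the weights would always find the relevant structure.

Here we show that the answer changes at a sharp threshold. We associate a norm $\omega(W)$ with the coupling matrix $W$ of a circuit of populations. If $\omega(W)>g$, one spectral test distinguishes every network carrying the circuit from a Gaussian network of strength $g$. If $\omega(W)<g$, an arbitrarily small fraction of additional units can conceal the circuit from all rotation-invariant statistics and all low-degree polynomials. Under a hardness assumption, it is concealed from all efficient algorithms. We then show that concealed circuits can be made stable and universal as soon as $g>1/\sqrt2$. This range begins below the transition to chaos at $g=1$ (Sompolinsky et al., 1988), and includes the value $g=0.8$ used for the context-dependent tasks of the original study.

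## Results

We studied rate networks

$$\dot x=-x+J\phi(x)+I(t),\qquad \phi=\tanh,\qquad x\in\mathbb R^N. \tag{1}$$

The reference model is the unstructured network $J=g\chi$, where $\chi$ has independent $\mathcal N(0,1/N)$ entries. We call such a $\chi$ Gaussian. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Constants never depend on $N$, and "with high probability" means with probability tending to one as $N\to\infty$. All proofs are in the *Methods*.

### Connectivity that looks random

We used two notions of computational difficulty. The first is the failure of all low-degree polynomials, a standard benchmark for detection problems (Kunisky et al., 2019). The second is a reduction from the following *planted-vector problem*.

Fix $\delta\in(0,1)$ and a finitely supported law $\nu$ on $\mathbb R^d$ that has identity covariance and is symmetric under $y\mapsto-y$. Let $n=\lfloor\delta N\rfloor$. An observer receives $d$ matrices $Z_1,\dots,Z_d$ of size $N\times n$. Under the null hypothesis $Z_a=G_a$, where the $G_a$ have independent standard normal entries. Under the planted hypothesis,

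$$Z_a=G_a(1-\zeta\zeta^T)+\big(\sqrt{1-\delta^2}\,Y_a+\delta\,G_a\zeta\big)\zeta^T. \tag{2}$$

Here $\zeta$ is a uniform unit vector in $\mathbb R^n$, and the $Y_a$ are the columns of an $N\times d$ matrix $Y$ with independent rows of law $\nu$. The variables $G$, $\zeta$ and $Y$ are independent.

**Definition.** A sequence of random matrices $J$ is *hidden at strength $g$* if it has the following four properties.

- **(H1)** $J=O(g\chi)O^T$, where $\chi$ is Gaussian and $O$ is orthogonal and may depend on $\chi$. Eigenvalues, singular values and all other rotation-invariant ("spectral") statistics therefore have exactly their Gaussian law.
- **(H2)** $J=g\chi'+P+E$, where $\chi'$ is Gaussian, $P$ has bounded rank and may depend on $\chi'$, and $\|E\|\to0$ in probability.
- **(H3)** There is a constant $C$ such that, for large $N$, every polynomial $f$ of degree at most $N^{1/4}$ in the weights satisfies
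$$|\mathbb Ef(J)-\mathbb Ef(g\chi)|\le CN^{-1/2}\sqrt{\operatorname{Var}f(g\chi)}.$$
- **(H4)** For some $\nu$ and $\delta$, a randomized polynomial-time map sends the null hypothesis of the planted-vector problem to the law of $g\chi$, and the planted hypothesis to the law of $J$.

All theorems below are unconditional. To conclude from (H4) that *every* efficient test fails, one must assume that, for fixed $\nu$ and $\delta$, no polynomial-time test has a non-vanishing advantage in problem (2). For $d=1$ this is a well-studied problem, in which known efficient methods need $N$ of order at least $n^2$ (Davis et al., 2021; Mao and Wein, 2021). We use a version with $d$ blocks, in which $N$ is only proportional to $n$. The noise in Eq. 2 matters, since lattice methods solve noiseless versions (Zadik et al., 2022).

### An exact threshold for hiding a circuit

A *circuit* $(W,p)$ consists of a real $k\times k$ matrix $W$ and positive fractions $p_1,\dots,p_k$ that sum to one. A *population* is a non-empty set $S_a$ of units, together with a vector $\sigma^{(a)}$ whose entries are $\pm1$ on $S_a$ and zero elsewhere. We write $u_a=\sigma^{(a)}/\sqrt{|S_a|}$.

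A matrix $J$ *carries the circuit with accuracy $\eta$* if there are $k$ disjoint populations with $\big||S_a|/N-p_a\big|\le\eta$ such that, for each $b$,

$$\Big|\big(Ju_b-\textstyle\sum_aW_{ab}u_a\big)\big|_{S_1\cup\dots\cup S_k}\Big|\le\eta. \tag{3}$$

On these population patterns, $J$ thus acts like the low-rank matrix $\sum_{ab}W_{ab}u_au_b^T$, except for what it sends to the at most $k\eta N$ remaining units.

The quantity that decides whether a circuit can be hidden is

$$\omega(W)=\min\Big\{\|T_1T_1^T+T_2T_2^T\|^{1/2}:\ W=T_1+T_2^T\Big\}. \tag{4}$$

This is a norm, and it lies between $\|W\|/2$ and $\|W\|$. For symmetric $W$ it equals $\|W\|/\sqrt2$.

**Theorem 1.** *Let $g>0$ and let $(W,p)$ be a circuit.*

*(a) If $\omega(W)<g$, then for every $\eta>0$ there is a connectivity, hidden at strength $g$, that carries the circuit with accuracy $\eta$ with high probability. The rank in (H2) is at most $8k$.*

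*(b) If $\omega(W)>g$, there are $\eta>0$ and a symmetric $kN\times kN$ matrix $\mathcal T(J)$, affine in $J$, with the following property. Its largest eigenvalue is at least $\eta$ for every $J$ that carries the circuit with accuracy $\eta$, and is at most $o(1)$ in probability for $J=g\chi$. Any ensemble that carries the circuit with this accuracy, with high probability, violates both (H1) and (H3).*

The mechanism behind part (a) is geometric. A Gaussian matrix already contains many sets of directions whose mutual couplings are close to $W$. They are of no use to the network, because they are not aligned with populations and because activity leaks out of them. We rotate the matrix so that one such set becomes a set of populations and its leak falls on a small group of *camouflage units*. A linear analysis sees the leak at full strength. The network hardly responds to it, because these units are few and their rates saturate.

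The obstacle to detection is purely computational. For small $\eta$, a true Gaussian matrix does not carry the circuit, so an exhaustive search over populations succeeds (see *Methods*).

### Hidden circuits generate stable low-dimensional dynamics

Eq. 3 does not by itself prevent the remaining directions from destabilizing the activity. We therefore added one large bistable population, which lowers the gain of most of the network. This population can itself be hidden when $g>1/\sqrt2$. Let $\kappa_a=\sigma^{(a)T}x/|S_a|$ denote the activation of population $a$.

**Theorem 2.** *Let $g>1/\sqrt2$, let $(W,p)$ be a circuit with $\omega(W)<g$, and let $\mu\in\mathbb R^k$ and $\varepsilon>0$. There are $c>0$ and a connectivity, hidden at strength $g$, for which the following holds with high probability.*

*There are $k$ disjoint populations of at least $cN$ units each, and a state $x^*$ with bounded entries that vanishes on them. Suppose that $x(0)$ is within $c\sqrt N$ of $x^*+\operatorname{span}(\sigma^{(1)},\dots,\sigma^{(k)})$, and that*

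$$I(t)=\sum_av_a(t)\sigma^{(a)}+\xi(t),\qquad |\xi(t)|\le c\sqrt N,$$

*with $v$ locally bounded. Then, for all $t\ge0$ and all $a$,*

$$\Big|\dot\kappa_a+\kappa_a-\sum_b\sqrt{p_b/p_a}\;W_{ab}\,\phi(\kappa_b)-\mu_a-v_a\Big|\le\varepsilon. \tag{5}$$

The disturbance $\xi$ may be chosen adversarially. It therefore covers any change of the weights of operator norm at most $c$, or the silencing of any sufficiently small fraction of units. The biases $\mu_a$ are generated inside the network, so no tonic input is needed.

### Implementing an arbitrary computation

Circuits whose norm $\omega$ is arbitrarily close to $1/\sqrt2$ are already universal. This gives our main result.

**Theorem 3.** *Let $g>1/\sqrt2$, let $F$ be a continuous vector field on the closed unit ball of $\mathbb R^q$, and let $\varepsilon>0$. There are $\alpha,c>0$ and a connectivity, hidden at strength $g$, for which the following holds with high probability.*

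*There are input vectors $I^{(1)},\dots,I^{(q)}$, readout vectors $w^{(1)},\dots,w^{(q)}$, and states $x^*(z_0)$ that depend affinely on $z_0$ in the unit ball, all with bounded entries. Suppose that $|x(0)-x^*(z_0)|\le c\sqrt N$ and that*

$$I(t)=\sum_jv_j(t)I^{(j)}+\xi(t),\qquad |v(t)|\le1,\qquad|\xi(t)|\le c\sqrt N.$$

*Then the readouts $z_j=w^{(j)T}x/N$ satisfy $|z(0)-z_0|\le\varepsilon$ and, for as long as $|z|\le1$,*

$$\big|\alpha^{-1}\dot z-F(z)-v\big|\le\varepsilon. \tag{6}$$

For example, $F(z)=z-4z^3$ with $\varepsilon=0.1$ gives a switchable memory that holds either of its two states forever. Context-dependent evidence integration is obtained by letting three coordinates filter two stimuli and a cue, while a fourth integrates the stimulus selected by the cue. A brief input pulse takes a network at rest to the required initial state.

All of these networks resemble the same Gaussian ensemble. Under the hardness assumption, an efficient observer who is given the weights therefore cannot tell which of two tasks the network performs, or whether it performs any. Such an observer is free to simulate the network with stimuli and lesions of their own choosing.

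### Weak random connectivity and low-rank truncation

The threshold in Theorem 3 cannot be lowered. Between this threshold and the transition to chaos, approximation by dominant singular vectors fails even when their number is proportional to $N$.

**Theorem 4.** *(a) If Eq. 1 with $I=0$ has a solution that does not tend to zero, then $(J+J^T)/2$ has an eigenvalue at least $1$. For $g<1/\sqrt2$, any ensemble that has such a solution with high probability violates both (H1) and (H3).*

*(b) For $g<1$ there is $c>0$ with the following property. If $J$ satisfies (H1), then with high probability, for every $r\le cN$, keeping the $r$ dominant singular components of $J$ gives a network in which all activity decays to zero without input.*

For $1/\sqrt2<g<1$, the memory network above thus keeps a bit indefinitely, although it has no outlier and all of these approximations are silent.

## Discussion

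In the networks constructed here, low-rank structure does determine the computation. What fails is the step from the connectivity to that structure. The conjecture of Mastrogiuseppe and Ostojic (2018) is false if structure means the dominant singular components. Under the hardness assumption, no efficient analysis of the weights alone can replace them. Their results for structure independent of the random part are unaffected, as are those of Schuessler et al. (2020) for Gaussian statistics. Our structure is both correlated and non-Gaussian.

The closest mathematical work is on quiet planting. Bandeira et al. (2020, 2021) hid discrete vectors near the spectral edge of a symmetric random matrix, and we borrow their idea of rotating a matrix onto a subspace that contains a planted vector. The set $\{\omega\le1\}$ is the real matrix range of a circular operator. Our treatment of it uses the dilation of row contractions (Popescu, 1989) and an inequality of Lehner (1999). Gerhold and Shalit (2021) studied such ranges for random matrices. The additions here are the exact hiding threshold for directed circuits, the use of saturating units to absorb the leak, and the proof that the result computes stably.

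Our results also relate to undetectable backdoors in feed-forward classifiers (Goldwasser et al., 2022), where a secret perturbation of the input changes a label. Here the hidden object is an arbitrary dynamical system that sustains itself once started. Worst-case questions about saturated recurrent systems were known to be undecidable (Blondel et al., 2001). Our networks show that difficulty persists for robust, low-dimensional computations, measured against the standard random ensemble.

The construction has limitations. The reference model is Gaussian and ignores Dale's law. The constants depend on the task and may be extreme: the computing populations can be small, the dynamics slow, and the currents in camouflage units large. The statement about all efficient algorithms is conditional. Finally, we do not show that any learning rule produces hidden connectivity.

For experiments, the results separate connectivity alone from connectivity combined with activity during the task. Recordings of a hidden network in operation display its population patterns directly, and the couplings between those patterns can then be read from $J$. In contrast, the absence of detectable structure in the weights does not exclude a low-dimensional computation once $g>1/\sqrt2$.

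## Methods

### Standard results

A *frame* is a matrix with orthonormal columns, and $\operatorname{pol}(Z)=Z(Z^TZ)^{-1/2}$. Algorithms use real arithmetic, Gaussian sampling and singular value decompositions. Differential equations with measurable inputs are understood almost everywhere.

Let $\mathcal F$ be the real Hilbert space with orthonormal basis $\mathsf e_\pi$, indexed by finite words $\pi$ in the letters $1,2$. Define $\ell_j\mathsf e_\pi=\mathsf e_{j\pi}$, so that $\ell_i^*\ell_j=\delta_{ij}$, and set $\mathbf c=\ell_1+\ell_2^*$. We use four known facts.

**(F1)** For every non-commutative polynomial $Q$, in probability,
$$N^{-1}\operatorname{tr}Q(\chi,\chi^T)\to\langle\mathsf e_\emptyset,Q(\mathbf c,\mathbf c^*)\mathsf e_\emptyset\rangle,\qquad\|Q(\chi,\chi^T)\|\to\|Q(\mathbf c,\mathbf c^*)\|.$$
The second limit also holds when $Q$ has fixed matrix coefficients (Voiculescu, 1991; Haagerup and Thorbjørnsen, 2005; for real matrices, Schultz, 2005). In particular $\|\chi\|\to2$, $\|(\chi+\chi^T)/2\|\to\sqrt2$, and $N^{-1}\operatorname{tr}\chi^j\to0$ for $j\ge1$.

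**(F2)** If an $M\times m$ matrix $Z$, with $M\ge m$, has independent isotropic sub-Gaussian rows, then $\|Z^TZ/M-1\|\le C\sqrt{m/M}$ with probability at least $1-2e^{-m}$. The constant depends only on the sub-Gaussian norm (Vershynin, 2018).

**(F3)** Let $\Xi$ be $kN\times n$, with $n\le N$ and independent $\mathcal N(0,1/N)$ entries, and let $M$ be a fixed matrix. Then $\|\Xi^TM\Xi-N^{-1}(\operatorname{tr}M)1\|\le C_k\|M\|\sqrt{n/N}$ with probability at least $1-2e^{-n}$. This is the Hanson–Wright inequality combined with a net (Vershynin, 2018).

**(F4)** A function on $SO(m)$ that is 1-Lipschitz in the Frobenius norm deviates from its Haar mean by more than $t$ with probability at most $2e^{-cmt^2}$ (Meckes, 2019).

### The norm $\omega$

Eq. 4 is the quotient of the operator norm of the row $[T_1,T_2]$ under the linear map $(T_1,T_2)\mapsto T_1+T_2^T$, so it is a norm. Its dual norm is the trace norm of $[A,A^T]$:

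$$\omega^*(A)=\operatorname{tr}(AA^T+A^TA)^{1/2}. \tag{7}$$

The bounds $\|W\|/2\le\omega(W)\le\|W\|$ are immediate. For a unit vector $y$ and an optimal decomposition, $|y^TWy|\le|T_1^Ty|+|T_2^Ty|\le\sqrt2\,\omega(W)$. Together with the choice $T_1=T_2=W/2$, this gives the value for symmetric $W$. Block-diagonal decompositions give $\omega(W\oplus W')\le\max(\omega(W),\omega(W'))$.

### A Gaussian matrix contains many copies of the circuit

**Lemma 1.** *Let $\omega(W)<g$ and $\eta>0$. For all sufficiently small $\delta$, a randomized polynomial-time procedure computes from $\chi$ a frame $V=(V_1,\dots,V_{2k})$ with blocks of size $N\times n$, and a $k\times k$ matrix $\Gamma$ with $\|\Gamma\|\le\|g\chi\|$, such that with high probability*

$$\Big\|g\chi V_b-\sum_{a\le k}\big(W_{ab}V_a+\Gamma_{ab}V_{k+a}\big)\Big\|\le\eta\qquad(b\le k). \tag{8}$$

*Proof.* Write $W/g=T_1+T_2^T$ with $\|T_1T_1^T+T_2T_2^T\|<1$. Let $\Delta=(1-T_1T_1^T-T_2T_2^T)^{1/2}$, and let $T_\pi$ be the product of the $T_j$ along the word $\pi$. Define

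$$Ky=\sum_\pi\mathsf e_\pi\otimes\Delta T_\pi^Ty\in\mathcal F\otimes\mathbb R^k .$$

The telescoping identity $\sum_{|\pi|\le L}T_\pi\Delta^2T_\pi^T=1-\sum_{|\pi|=L+1}T_\pi T_\pi^T$ has a remainder that decays geometrically, so $K$ is an isometry. Moreover $(\ell_j^*\otimes1)K=KT_j^T$. Hence $K^*(\mathbf c\otimes1)K=W/g$.

We have $\mathsf e_{1\pi}=\mathbf c\,\mathsf e_\pi-\ell_2^*\mathsf e_\pi$ and $\mathsf e_{2\pi}=\mathbf c^*\mathsf e_\pi-\ell_1^*\mathsf e_\pi$. By induction on the length, $\mathsf e_\pi=Q_\pi(\mathbf c,\mathbf c^*)\mathsf e_\emptyset$ for real polynomials $Q_\pi$. With $e_a$ the standard basis of $\mathbb R^k$, define the $N\times kN$ matrices

$$M_a=\sum_{|\pi|\le L}(\Delta T_\pi^Te_a)^T\otimes Q_\pi(\chi,\chi^T).$$

Write $\approx$ for an operator-norm error that can be made arbitrarily small, with high probability, by taking first $L$ large and then $\delta$ small. By (F1), the $M_a$ have bounded norm for fixed $L$, and

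$$N^{-1}\operatorname{tr}M_a^TM_b\approx\delta_{ab},\qquad N^{-1}\operatorname{tr}M_a^Tg\chi M_b\approx W_{ab}.$$

Draw $\Xi$ as in (F3), independently of $\chi$, and let $\tilde V=(M_1\Xi,\dots,M_k\Xi)$. By (F3), $\tilde V^T\tilde V\approx1$, so the frame $V'=\operatorname{pol}(\tilde V)$ satisfies $V'\approx\tilde V$. (If $\tilde V$ is singular, take any frame.) Again by (F3), $V'^Tg\chi V'\approx W\otimes1_n$, and $V'^T\chi^T\chi V'$ is approximately a $k\times k$ matrix tensored with $1_n$.

Consider the leak $\Lambda=(1-V'V'^T)g\chi V'$. The two preceding estimates show that $\Lambda^T\Lambda$ is also approximately of this tensor form. Let $\Gamma^2$ be the $k\times k$ matrix of normalized traces of its blocks. This matrix is positive semidefinite, and we let $\Gamma$ be its positive square root. Then $\|\Gamma\|\le\|g\chi\|$ and $\Lambda^T\Lambda\approx\Gamma^2\otimes1_n$.

Take a polar decomposition $\Lambda=V''(\Lambda^T\Lambda)^{1/2}$, with $V''$ a frame orthogonal to $V'$. Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$, so

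$$g\chi V'\approx V'(W\otimes1_n)+V''(\Gamma\otimes1_n).$$

The frame $V=(V',V'')$ satisfies Eq. 8. ∎

### Construction of hidden connectivity (Theorem 1a)

We may assume that $\eta$ is small. Let $d=2k$, and for $a\le k$ set

$$\tilde p_a=(1-\eta^2)p_a,\qquad\tilde p_{k+a}=\eta^2/k.$$

Let $\nu$ give probability $\tilde p_a/2$ to each of the points $\pm e_a/\sqrt{\tilde p_a}$ in $\mathbb R^d$. This law is symmetric and has identity covariance. The supports and signs of the columns $Y_a$ define $2k$ populations that partition the units. The last $k$ consist of the camouflage units. By the law of large numbers, $|S_a|/N\to\tilde p_a$ and $|Y_a/\sqrt N-u_a|\to0$.

Let $Z=(Z_1,\dots,Z_d)$ be an instance of the planted-vector problem, viewed as an $N\times m$ matrix with $m=dn$. Independently, draw $\chi$ and the frame $V$ of Lemma 1 with accuracy $\eta/2$. Set

$$U=\operatorname{pol}(Z),\qquad J=O(g\chi)O^T, \tag{9}$$

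where $O$ is uniform among the orthogonal matrices with $OV=U$. Our ensemble is the law of $J$ under the planted hypothesis.

#### Properties (H1) and (H4)

Property (H1) holds by construction. Under the null hypothesis, $U$ is a uniform frame independent of $(\chi,V)$. Then $O$ is Haar distributed and independent of $\chi$, so $J$ has exactly the law of $g\chi$. This proves (H4).

#### The circuit is carried

Given $\zeta$, the rows of $Z$ are independent and isotropic, with a sub-Gaussian norm bounded in terms of $\nu$ alone. By (F2), $\|U-Z/\sqrt N\|\le C\sqrt\delta$ with high probability. Eq. 2 then gives $|U_a\zeta-u_a|\le C\sqrt\delta$, with $C$ independent of $\delta$. Multiply the matrix in Eq. 8 by $O$ on the left and by $\zeta$ on the right. For small $\delta$ we obtain

$$\Big|Ju_b-\sum_{a\le k}\big(W_{ab}u_a+\Gamma_{ab}u_{k+a}\big)\Big|\le\eta\qquad(b\le k), \tag{10}$$

which implies Eq. 3.

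We also record a symmetry. Given $Y$, the law of $Z$ is invariant under every rotation $Q$ that fixes the columns of $Y$. The conditional law of $J$ is therefore invariant under $J\mapsto QJQ^T$.

#### Property (H2)

Both $(G_a\zeta/\sqrt N)_{a\le d}$ and $(Z_a\zeta/\sqrt N)_{a\le d}$ are asymptotically orthonormal. Choose an orthogonal $R$ that maps the polar factor of the first family to that of the second, and is the identity on the orthogonal complement of their joint span. Then $R-1$ has rank at most $2d$. Given $\zeta$, the matrix $R$ is independent of the $G_a(1-\zeta\zeta^T)$. Hence

$$Z^0_a=R^TG_a(1-\zeta\zeta^T)+G_a\zeta\zeta^T$$

has the null law, and $\|Z-RZ^0\|/\sqrt N\to0$ in probability.

Put $U'=R\operatorname{pol}(Z^0)$, so that $\|U-U'\|\to0$. The orthogonal polar factor $R'$ of $UU'^T+(1-UU^T)(1-U'U'^T)$ satisfies $R'U'=U$ and $\|R'-1\|\to0$. (In the singular case, take any orthogonal $R'$ with $R'U'=U$.)

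The matrix $O^0=(R'R)^TO$ is conditionally uniform subject to $O^0V=\operatorname{pol}(Z^0)$. By the null case, $\chi'=O^0\chi O^{0T}$ is Gaussian. Finally $J=R'R(g\chi')R^TR'^T$, so (H2) holds with $P=g(R\chi'R^T-\chi')$, which has rank at most $4d=8k$.

### Low-degree polynomials (property H3)

We first treat the planted-vector problem, by the usual second-moment calculation (compare Mao and Wein, 2021). Subscripts $0$ and $1$ denote the null and planted laws.

**Lemma 2.** *If $D'=o(N)$, every polynomial $h(Z)$ of degree at most $D'$ satisfies $|\mathbb E_1h-\mathbb E_0h|\le CN^{-1/2}(\mathbb E_0h^2)^{1/2}$ for large $N$.*

*Proof.* Let $\psi$ be the density, relative to the standard Gaussian on $\mathbb R^d$, of one row of $(Z_1\zeta,\dots,Z_d\zeta)$ under the planted law. It is bounded, because this row is a finite mixture of Gaussians of variance $\delta^2<1$. Let $b_j$ be the squared norm of the component of $\psi$ of Hermite degree $j$. Symmetry and isotropy give $b_j=0$ for odd $j$ and for $j=2$. Put $b=\sum_{j\ge4}b_j<\infty$.

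Given $\zeta$, the likelihood ratio is a product of $N$ copies of $\psi$, one for each row. For two directions with overlap $t=\zeta^T\zeta'$, the degree-$j$ components of the factors for one row have inner product $b_jt^j$, and components of different degrees are orthogonal. Let $\mathcal L$ be the projection of the full likelihood ratio onto degrees $1,\dots,D'$. At most $D'/4$ rows contribute a non-constant factor to any of its terms. Therefore

$$\mathbb E_0\mathcal L^2\le\sum_{1\le s\le D'/4}\binom Ns b^s\,\mathbb Et^{4s}\le\sum_{1\le s\le D'/4}\Big(\frac{eNb}{s}\Big)^s\Big(\frac{4s}{n}\Big)^{2s}\le\sum_{1\le s\le D'/4}\Big(\frac{Cs}{N}\Big)^s=O(1/N).$$

Since $\mathbb E_1h-\mathbb E_0h=\mathbb E_0[\mathcal Lh]$, the Cauchy–Schwarz inequality finishes the proof. ∎

The map in Eq. 9 is not polynomial, so we approximate it. Let $U_*$ be the frame of the first $m$ coordinate vectors. We can generate $J$ as $O_UJ_*O_U^T$. Here $J_*=O'g\chi O'^T$, with $O'$ uniform subject to $O'V=U_*$, is independent of $Z$, and $O_U$ is any orthogonal matrix depending on $U$ with $O_UU_*=U$.

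For small $\delta$, (F2) shows that the event

$$\mathcal G=\big\{\|Z^TZ/N-1\|\le\tfrac14,\ \ \|U_*^TZ\|\le\tfrac14\sqrt N\big\}$$

has probability at least $1-e^{-cN}$ under both laws. On $\mathcal G$ we have $\|U^TU_*\|<1/3$, and we choose

$$O_U=1-(U_*-U)(1-U^TU_*)^{-1}(U_*-U)^T. \tag{11}$$

This matrix maps $U_*$ to $U$. It is orthogonal because $(U_*-U)^T(U_*-U)$ is the sum of $1-U^TU_*$ and its transpose.

Truncate at order $M$ both the binomial series for $(Z^TZ/N)^{-1/2}$ and the geometric series for the inverse in Eq. 11. This gives a matrix polynomial $\tilde O(Z)$ of degree $O(M^2)$. It satisfies $\|\tilde O-O_U\|\le C2^{-M}$ on $\mathcal G$, and $\|\tilde O\|\le(2+\|Z\|)^{CM^2}$ everywhere.

Now let $f$ have degree at most $D=\lfloor N^{1/4}\rfloor$, with mean zero and variance one under $g\chi$. Its Hermite expansion has at most $(N^2+1)^D$ terms, with coefficients of size at most one. Hence, for every matrix $A$,

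$$|f(A)|+|\nabla f(A)|\le N^{CD}(1+\|A\|)^D. \tag{12}$$

Define $h(Z)=\mathbb E[f(J)\mid Z]$ and $\tilde h(Z)=\mathbb E[f(\tilde OJ_*\tilde O^T)\mid Z]$. The function $\tilde h$ is a polynomial of degree at most $D'=CDM^2$. By the null case of the construction and Jensen's inequality, $\mathbb E_0h=0$ and $\mathbb E_0h^2\le1$.

Gaussian concentration gives $\mathbb E(1+\|J_*\|)^s\le C^s$ and $\mathbb E(2+\|Z\|)^s\le(C\sqrt N)^s$ for $s\le N$. By Eq. 12, $|h|\le N^{CD}$ everywhere and $|h-\tilde h|\le N^{CD}2^{-M}$ on $\mathcal G$. Take $M$ to be a large multiple of $D\log N$, so that the last bound is at most $1/N$. Then $D'=O(N^{3/4}\log^2N)$.

Under both laws $\mathbb E\tilde h^4\le N^{CD'}$. The complement of $\mathcal G$ thus contributes at most $N^{CD'}e^{-cN/2}$ to $\mathbb E(h-\tilde h)^2$, which is negligible because $D'\log N=o(N)$. Hence $\mathbb E(h-\tilde h)^2\le2N^{-2}$ under both laws. Applying Lemma 2 to $\tilde h$ gives $|\mathbb E_1h|\le CN^{-1/2}$. This is (H3), and Theorem 1a is proved. ∎

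### Detection above the threshold (Theorem 1b)

By duality there is a matrix $A$ with $\operatorname{tr}(A^TW)>g\,\omega^*(A)$. After a small perturbation, $A$ is invertible. Set

$$X=(AA^T+A^TA)^{1/2},\qquad H=X+A^TX^{-1}A+AX^{-1}A^T,$$

$$\mathcal T(J)=A\otimes J+A^T\otimes J^T-gH\otimes1 .$$

By Eq. 7, $\operatorname{tr}H=2\omega^*(A)$.

Let $\mathcal A=A\otimes\ell_1+A^T\otimes\ell_2$, and write $X$ for $X\otimes1$. Positivity of $(X-\mathcal A)^*X^{-1}(X-\mathcal A)$ gives

$$A\otimes\mathbf c+A^T\otimes\mathbf c^*=\mathcal A+\mathcal A^*\preceq X+\mathcal A^*X^{-1}\mathcal A=H\otimes1 .$$

By (F1), the largest eigenvalue of $\mathcal T(g\chi)$ is at most $o(1)$.

If $J$ carries the circuit, then $|u_a^TJu_b-W_{ab}|\le\eta$. The Rayleigh quotient of $\mathcal T(J)$ at $\sum_ae_a\otimes u_a$ is then at least

$$\frac2k\big(\operatorname{tr}(A^TW)-g\,\omega^*(A)\big)-C\eta,$$

which exceeds $\eta$ when $\eta$ is small. The spectrum of $\mathcal T(J)$ is rotation invariant, so (H1) fails.

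To see that (H3) fails, take $C_1$ larger than the limiting norm of $\mathcal T(g\chi)$ and put $\mathcal S=(\mathcal T+C_1)/(C_1+\eta)$. The norm of $\mathcal S(g\chi)$ converges to a number below one and has Gaussian concentration at scale $N^{-1/2}$. For $j=\lceil C\log N\rceil$ with $C$ large, the polynomial $f=\operatorname{tr}\mathcal S^{2j}$ therefore satisfies $\mathbb Ef(g\chi)^2\to0$. But $f\ge0$ everywhere, and $f\ge1$ whenever the circuit is carried. ∎

#### Exhaustive search

There are at most $(2k+1)^N$ choices of $k$ disjoint populations. For each choice, $g\chi u_1$ has independent $\mathcal N(0,g^2/N)$ entries. When $\eta$ is small, the populations cover at least $N/2$ units, so Eq. 3 holds with probability at most $(C\eta/g)^{N/2}$. A union bound shows that, for small $\eta$ and with high probability, $g\chi$ does not carry the circuit.

### Stability of the dynamics (Theorem 2)

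For a matrix $J$ built by Eq. 9, let $\Pi$ be the orthogonal projector onto the complement of all the vectors $u_a$, including those of the camouflage populations. Let $B=\Pi J\Pi$.

**Lemma 3.** *Let $0<\gamma<1$ with $\sqrt2g\gamma<1$. There are $\beta,\rho,C>0$, depending only on $g$ and $\gamma$, such that the following holds with high probability. Let $\mathsf D(t)$ be any measurable family of diagonal matrices with entries in $[0,1]$, of which at each time all but $\rho N$ are within $\beta$ of $\gamma$. Then on any interval $[0,T]$, every solution of $\dot y=-y+B\mathsf D(t)y+f(t)$ satisfies*

$$\sup|y|\le C\big(|y(0)|+\sup|f|\big).$$

*Proof.* By (H1) and (F1), with high probability $\|B\|\le3g$ and $(B+B^T)/2\preceq\sqrt2g+o(1)$. Therefore $\Psi(t)=e^{t(\gamma B-1)}$ satisfies $\|\Psi(t)\|\le e^{-c_0t}$, where $c_0=(1-\sqrt2g\gamma)/2$.

Call a vector *sparse* if it has at most $\rho N$ non-zero entries. Let $\|A\|_\rho$ be the maximum of $|v^TAv'|$ over sparse unit vectors. We claim that, for small $\rho$ and with high probability,

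$$\int_0^\infty\|\Psi(t)B\|_\rho\,dt\le\tfrac12 . \tag{13}$$

Cutting the integral at a large time and the exponential series at a large order costs at most $1/4$. Both cutoffs depend only on $g$ and $\gamma$. It thus suffices to make $\|B^j\|_\rho$ small for finitely many $j\ge1$.

Given $Y$, the matrix $B$ has the same law as $QBQ^T$, where $Q$ is an independent uniform rotation of the range of $\Pi$. For fixed $B$ and unit vectors $v,v'$, the function $v^TQB^jQ^Tv'$ is $2\|B\|^j$-Lipschitz in $Q$. Its mean is $v^T\Pi v'\,\operatorname{tr}(B^j)/(N-d)$. This mean tends to zero by (F1), since $B-J$ has bounded rank and norm. The sparse unit vectors admit a $1/4$-net, built support by support, of size $\exp(CN\rho\log(1/\rho))$. By (F4) and a union bound,

$$\|B^j\|_\rho\le C(3g)^j\sqrt{\rho\log(1/\rho)}+o(1).$$

This proves Eq. 13.

Now write

$$y(t)=\Psi(t)y(0)+\int_0^t\Psi(t-s)\big[B(\mathsf D(s)-\gamma)y(s)+f(s)\big]ds .$$

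Let $a=\sup|y|$ and $e=|y(0)|+\sup|f|$. Let $a_\rho$ be the largest norm, over $[0,T]$, of the restriction of $y$ to at most $\rho N$ coordinates. The vector $(\mathsf D-\gamma)y$ is the sum of a vector of norm at most $\beta a$ and a sparse vector of norm at most $a_\rho$. Using Eq. 13 for the second inequality,

$$a\le C_0(e+\beta a+a_\rho),\qquad a_\rho\le C_0(e+\beta a)+\tfrac12a_\rho,$$

where $C_0$ depends only on $g$ and $\gamma$. Thus $a\le(C_0+2C_0^2)(e+\beta a)$, and the lemma follows for small $\beta$. ∎

#### The stabilizing population

Since $\sqrt2g>1$, there is $\bar x>0$ with $\bar x/\phi(\bar x)=\sqrt2g$. At this point

$$\sqrt2g\,\phi'(\bar x)=\frac{2\bar x}{\sinh2\bar x}<1.$$

Choose $x_0$ slightly below $\bar x$, and put $\lambda=x_0/\phi(x_0)$ and $\gamma=\phi'(x_0)$. Then

$$\lambda<\sqrt2g,\qquad\lambda\gamma<\sqrt2g\gamma<1 .$$

Take $\beta$ and $\rho$ from Lemma 3.

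Enlarge the circuit by a population $0$. Give it the fraction $p_0^+=1-\rho'$, where $\rho'\le\rho/4$, and give the others the fractions $p_a^+=\rho'p_a$. Define $W^+$ to equal $W$ on the old populations, with

$$W^+_{00}=\lambda,\qquad W^+_{0a}=0,\qquad W^+_{a0}=\sqrt{p_a^+/p_0^+}\;\mu_a/\phi(x_0).$$

As $\rho'\to0$, $W^+$ tends to $\lambda\oplus W$, whose norm $\omega$ is below $g$. Fix $\rho'$ so that $\omega(W^+)<g$.

Build $J$ by Eq. 9 for the circuit $(W^+,p^+)$, with an accuracy $\eta$ to be chosen. Set $x^*=x_0\sigma^{(0)}$ and $c=\eta$. Constants below may depend on $(W^+,p^+)$, but not on $\eta$.

#### Equations for the populations and the residual

Let $y=\Pi x$. For a unit $i\in S_a$ with $0\le a\le k$, we have $x_i=\sigma^{(a)}_i\kappa_a+y_i$. Since $\phi$ is odd,

$$\phi(x)=\sum_{a=0}^k\phi(\kappa_a)\sigma^{(a)}+\mathsf Dy+r. \tag{14}$$

Here $\mathsf D_{ii}=\int_0^1\phi'(\sigma_i^{(a)}\kappa_a+sy_i)\,ds$ on these populations, and $\mathsf D_{ii}=0$ on camouflage units. The vector $r$ contains the rates of the camouflage units. With high probability there are at most $2\eta^2N$ of them, so $|r|\le2\eta\sqrt N$ whatever their currents are.

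The vector $\mathsf Dy$ has entries of size at most $2$ and vanishes on camouflage units. Thus $(1-\Pi)\mathsf Dy$ lies in the span of $u_0,\dots,u_k$ and has norm at most $2\sqrt N$. Eq. 10 gives $|\Pi Ju_a|\le\eta$ for each of these vectors. Inserting Eq. 14 into Eq. 1 and projecting, we obtain

$$\dot y=-y+B\mathsf Dy+O(\eta\sqrt N), \tag{15}$$

$$\dot\kappa_a=-\kappa_a+\sum_{b=0}^k\sqrt{p^+_b/p^+_a}\;W^+_{ab}\phi(\kappa_b)+v_a+O\big(\eta+|y|/\sqrt N\big), \tag{16}$$

where $v_0=0$.

#### Control for all time

The function $-\kappa+\lambda\phi(\kappa)$ vanishes at $x_0$, where its slope is negative. Choose $\beta'\le\beta/2$ such that the slope stays below a negative constant for $|\kappa-x_0|\le\beta'$. Consider any interval $[0,T]$ on which

$$|\kappa_0-x_0|\le\beta',\qquad|y|\le\beta\sqrt{\rho N/8}. \tag{17}$$

At each time, at most $\rho N/2$ units have $|y_i|>\beta/2$. For small $\eta$, at most $\rho N/2$ units lie outside population $0$. Every other unit has $|\mathsf D_{ii}-\gamma|\le\beta$, because $\phi'$ is even and 1-Lipschitz.

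Lemma 3 and Eq. 15 now give $|y|\le C\eta\sqrt N$ on $[0,T]$. Eq. 16 with $a=0$ then gives $|\kappa_0-x_0|\le C\eta$. The constants do not depend on $T$. For small $\eta$, these bounds are strictly stronger than Eq. 17, which holds strictly at $t=0$. By continuity they hold for all time.

For $a\ge1$, Eq. 16 therefore reduces to Eq. 5 with error $O(\eta)$. Taking $\eta$ small proves Theorem 2. ∎

### Implementation of a dynamical system (Theorem 3)

We adapt the classical use of a hidden layer to approximate a flow (Funahashi and Nakamura, 1993). By the approximation theorem of Cybenko (1989), there are matrices $A,A'$ and a vector $b$ with $|A'\phi(Az+b)-F(z)|\le\varepsilon/2$ on the unit ball.

Use $q$ state populations of equal size, and one auxiliary population for each row of $A$, smaller by a factor $\alpha^3$. Let

$$W=\begin{pmatrix}1_q&\sqrt\alpha\,A'\\ \sqrt\alpha\,A&0\end{pmatrix},\qquad\mu=\begin{pmatrix}0\\ b\end{pmatrix}.$$

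As $\alpha\to0$, $\omega(W)\to1/\sqrt2<g$. For small $\alpha$ we can therefore apply Theorem 2, and we do so with error $\alpha^3$.

For the state populations, set $I^{(j)}=\alpha^2\sigma^{(j)}$ and $w^{(j)}=N\sigma^{(j)}/(\alpha|S_j|)$. Their activations are then $\alpha z$. Let $h$ be the vector of auxiliary activations. Since $\phi(\alpha z)=\alpha z+O(\alpha^3)$ for $|z|\le1$, Eq. 5 becomes

$$\dot z=\alpha\big(A'\phi(h)+v\big)+O(\alpha^2),\qquad\dot h=-h+Az+b+O(\alpha^2), \tag{18}$$

with constants independent of $\alpha$.

Let $x^*(z_0)$ be $x^*$ plus the population pattern with state activations $\alpha z_0$ and auxiliary activations $Az_0+b$. After decreasing $c$, we have $|z(0)-z_0|\le\varepsilon$ and $|h(0)-Az(0)-b|\le\alpha$.

By Eq. 18, $e=h-Az-b$ obeys $\dot e=-e+O(\alpha)$, so it remains $O(\alpha)$ while $|z|\le1$. Hence $\dot z/\alpha=A'\phi(Az+b)+v+O(\alpha)$. For small $\alpha$ this gives Eq. 6. ∎

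### Weak connectivity and truncation (Theorem 4)

(a) We use a classical Lyapunov argument (see Matsuoka, 1992). Suppose that $(J+J^T)/2\preceq\theta$ with $0\le\theta<1$, and let $\mathcal V=\sum_i\log\cosh x_i$. Both $|\phi(x)|^2$ and $\mathcal V$ are at most $x^T\phi(x)$. Without input,

$$\dot{\mathcal V}=-x^T\phi(x)+\phi(x)^TJ\phi(x)\le-(1-\theta)\mathcal V,$$

so every solution tends to zero. This proves the first claim.

For $g<1/\sqrt2$, the symmetric part of $g\chi$ has limiting norm $\sqrt2g<1$, so (H1) fails. The polynomial $\operatorname{tr}\big((J+J^T)/2\big)^{2j}$, with $j$ a large multiple of $\log N$, violates (H3) exactly as in the proof of Theorem 1b.

(b) Truncation commutes with orthogonal conjugation, so it suffices to bound the symmetric parts of the truncations of $g\chi$. The leading $\lfloor cN\rfloor$ left and right singular vectors of $\chi$ can be taken to form independent uniform frames $Q_1$ and $Q_2$. Writing $Q_2$ as the polar factor of a matrix with independent normal entries and applying (F2) gives $\|Q_1^TQ_2\|\le C\sqrt c$ with high probability. For every truncation $J_r$ with $r\le cN$ and every unit vector $y$,

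$$y^TJ_ry\le\|g\chi\|\,|Q_1^Ty|\,|Q_2^Ty|\le\tfrac12\|g\chi\|\,\|Q_1Q_1^T+Q_2Q_2^T\|\le(g+o(1))(1+C\sqrt c).$$

For $g<1$ and small $c$, this is below one, and the argument of part (a) applies. ∎
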